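# Minimum Contamination and β-Aberration for Nearly Saturated Three-Level Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Lin [arXiv:1409.1012] showed that minimum contamination and minimum β-aberration need not rank designs in the same order. We ask what the two criteria select among all three-level orthogonal arrays, regular or not, with $n=3^k\ge81$ runs and $f$ factors fewer than the maximum $(n-1)/2$. We prove that, for $f\le5$, every optimal array arises by deleting $f$ columns from a mirror-symmetric saturated array. For $f\le2$ the criteria select the same arrays. For $f=3,4$ we determine all minimum β-aberration arrays, and none of them has minimum contamination. At $f=3$ the criteria go to opposite extremes: one requires the deleted columns to be simultaneously at the middle level as often as possible, and the other as seldom as possible. For $3\le f\le\sqrt n/10$, no level permutation of a regular design has minimum contamination, and the best one has an excess of third-order contamination of exact order $f^2$.

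*MSC:* 62K05, 62K15. *Keywords:* complementary design, completion of orthogonal arrays, mirror-symmetric design, nonregular design.

## 1. Introduction

Screening experiments study many factors in few runs, so their designs are often close to saturated. For qualitative factors, such designs are chosen by deleting a few columns from a saturated array. Complementary design theory expresses the wordlength pattern of the remaining columns through that of the deleted ones (Suen, Chen and Wu, 1997; Xu and Wu, 2001). It recommends deleting columns that are heavily aliased with each other.

For quantitative factors there are two competing criteria. Cheng and Ye (2004) introduced *minimum β-aberration*. Tang and Xu (2014) related it to the contamination of linear effects, for orders up to the strength, and found the best level permutations of regular designs. Yang and Lin (2014) computed the contamination of all orders and argued for *minimum contamination* as a criterion in its own right. Their rankings of the projections of $L_{18}$ differed between the criteria, although the winners coincided. Lin, Yang and Cheng (2017) reported that the winners can differ too. Wang and Xu (2022) improved on regular designs by nonlinear level permutations, but these give nothing new at three levels.

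This paper asks which columns should be deleted when the factors are quantitative, and whether the answer depends on the criterion. We want optimality among all orthogonal arrays of strength two, which raises two difficulties.

First, a nearly saturated array is not known in general to be part of a saturated one. At three levels this is known when at most two columns are missing, a result going back to Shrikhande and Bhagwandas (see Jungnickel and Sane, 1982). The theorem of Shrikhande and Singhi (1979) for three missing columns requires at least 104 levels. We reach five missing columns for the arrays that can be optimal.

Second, the complementary formulas involve a signed quantity, which measures how often triples of deleted columns are at the middle level together. Contamination gives it four times the weight that β-aberration does. It is nonnegative for mirror-symmetric regular designs, but nonregular designs can make it negative.

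To our knowledge, the results below give the first infinite families of nearly saturated sizes for which the two criteria are proved to have no common optimum among all orthogonal arrays.

Section 2 fixes the notation. Section 3 gives the completion theorem and the complementary formulas. Section 4 compares the optimal designs, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2. Background and notation

An *array* is an $OA(n,3^m,2)$ with levels $-1,0,1$. Repeated runs are allowed. Throughout,
$$n=3^k,\qquad h=(n-1)/2,\qquad f=h-m .$$
The array is *saturated* if $f=0$. The all-zero run is the *center run*. An array is *mirror-symmetric* if negating every run leaves the multiset of runs unchanged.

Let $E$ denote the average over runs. The linear and quadratic contrasts of factor $j$ are
$$u_j=\sqrt{3/2}\,x_j,\qquad v_j=(3x_j^2-2)/\sqrt2 .$$
They satisfy $u_j^2=1+v_j/\sqrt2$ and $u_j^2+v_j^2=2$. A product $C$ of $p$ linear and $q$ quadratic contrasts on distinct factors has *type* $(p,q)$ and *order* $p+2q$. Define
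$$\beta_{p,q}=\sum_{C\text{ of type }(p,q)}(EC)^2,\qquad \beta_i=\sum_{p+2q=i}\beta_{p,q},\qquad \lambda_i=\sum_{j=1}^m\ \sum_{C\text{ of order }i}(Eu_jC)^2 .$$
An array has minimum β-aberration if it sequentially minimizes $\beta_3,\beta_4,\dots$, and minimum contamination if it sequentially minimizes $\lambda_2,\lambda_3,\dots$. Both minima are over all arrays with the given $n$ and $m$. At strength two, the definitions and Lemma 3.1 of Yang and Lin (2014) give
$$\lambda_2=3\beta_3,\qquad \beta_4=\beta_{4,0}+\beta_{2,1},\qquad \lambda_3=4\beta_{4,0}+\tfrac52\beta_{2,1}. \tag{2.1}$$

Identify the levels with $\mathbb F_3$. An array is *regular* if its runs are indexed by $y\in\mathbb F_3^k$ and its columns are $\ell_j(y)+s_j$ for linear forms $\ell_j$ and constants $s_j$. This class is closed under all level permutations. Taking $s_j=0$ gives a mirror-symmetric array. Hence an optimal array under either criterion has $\lambda_2=0$.

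**Table 1.** Deleting three columns from a mirror-symmetric saturated array. All six designs have $\beta_3=\lambda_2=0$.

| Deleted columns | $\beta_4$, $n=27$ | $\lambda_3$, $n=27$ | $\beta_4$, $n=81$ | $\lambda_3$, $n=81$ |
|---|---|---|---|---|
| Regular, dependent | **49.500** | 150.750 | **2304.000** | 8298.000 |
| Regular, independent | 50.000 | 150.500 | 2304.500 | 8297.750 |
| Nonregular (Example 4.1) | 49.778 | **150.278** | 2304.235 | **8297.235** |

**Example 2.1.** The first row of Table 1 is the classical choice. It is the best of the three for β-aberration and the worst for contamination. The nonregular design has less contamination than both regular ones. All entries follow from Proposition 3.1 below.

## 3. Connection between a design and its deleted columns

We first reduce the problem to mirror-symmetric arrays.

**Lemma 3.1.** *Let $k\ge4$ and $f\le\lceil n/20\rceil$. Every array with $\lambda_2=0$ is mirror-symmetric.*

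Butler (2007) proved a foldover theorem of this kind for two-level designs. We use the lemma only as a tool and have not optimized its range.

**Theorem 3.1.** *Let $k\ge3$ and $f\le5$. Every mirror-symmetric array $D$ extends to a mirror-symmetric saturated array $(D,\bar D)$.*

We call $\bar D$ a *complement* of $D$. The proof applies the lattice method of Verheiden (1978) twice, once to the signs and once to the positions of the zeros. It then shows that the two completions fit together.

For a triple $T=\{i,j,l\}$ of columns of $\bar D$, let $z_T$ be the number of runs in which all three are zero, and put
$$\zeta_T=9z_T/n,\qquad \rho_l=\tfrac92E\big(x_ix_j\mathbf 1\{x_l=0\}\big),\qquad |\rho_T|^2=\rho_i^2+\rho_j^2+\rho_l^2 .$$
Thus $\rho_l$ is the correlation of the other two columns of $T$ when column $l$ is at its middle level.

**Proposition 3.1.** *If $\bar D$ is a complement of $D$, then*
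$$\beta_4(D)=B+\beta_{4,0}(\bar D)+\sum_T\Big(\frac{3\zeta_T-1}{8}-\frac{|\rho_T|^2}{4}\Big), \tag{3.1}$$
$$\lambda_3(D)=\Lambda+4\beta_{4,0}(\bar D)+\sum_T\Big(\frac{3\zeta_T-1}{2}-\frac{|\rho_T|^2}{4}\Big), \tag{3.2}$$
*where $B=c_1+c_2$, $\Lambda=\frac52c_1+4c_2$, and*
$$c_1=\binom h2-\frac{3mf}2,\qquad c_2=\frac{(h-4)(m^2-2mf+3f^2-m-3f)}{24}-\binom f3 .$$
*Moreover, the entire β-wordlength and contamination patterns of $D$ are determined by $\bar D$, taken up to the order of its runs and the order and signs of its columns.*

Strength two gives $\zeta_T\le1$. It also shows that the proportion of runs with $x_l=0$ and $x_ix_j\ne0$ is $(1+\zeta_T)/9$. Hence $|\rho_l|\le(1+\zeta_T)/2$, and the summands in (3.1) and (3.2) are at least
$$-\frac{5+3\zeta_T^2}{16}\qquad\text{and}\qquad\frac{-11+18\zeta_T-3\zeta_T^2}{16}, \tag{3.3}$$
respectively. On $[0,1]$ the first bound decreases and the second increases. This is why the criteria disagree.

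To construct complements we use the generalized Kronecker sum of He, Lin and Sun (2022), arranged to preserve mirror symmetry.

**Lemma 3.2.** *Let $H_a$, $a\in\mathbb F_3^{k-r}$, be saturated arrays with $3^r\ge9$ runs such that $H_{-a}=-H_a$ as multisets. Take as runs the pairs $(a,x)$ with $x$ a run of $H_a$. Take as columns all $x_j+\ell(a)$, for linear forms $\ell$, together with one column $\ell(a)$ from each pair $\pm\ell\ne0$. The result is a mirror-symmetric saturated array.*

The columns $x_j$, obtained from $\ell=0$, are simply the columns of the $H_a$ stacked on each other.

## 4. Optimal designs and comparison

Let $N_f$, for $f=3,4$, consist of $n/9$ copies of the first $f$ columns of the nine-run design $(a,b,a+b,a-b)$. It is a complement of a regular design.

**Theorem 4.1.** *Let $k\ge4$.*

*(a) For $f\le2$, each criterion selects exactly the arrays with $\lambda_2=0$.*

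*(b) For $f=3,4$, an array has minimum β-aberration if and only if it has $N_f$ as a complement. Such an array has $(\beta_4,\lambda_3)=(B-\frac12,\Lambda+\frac14)$ for $f=3$, and $(B-2,\Lambda+1)$ for $f=4$. It never has minimum contamination.*

For β-aberration, then, the classical regular choice is optimal among all arrays at these sizes. Contamination calls for a different complement.

**Example 4.1.** Apply Lemma 3.2 with $r=2$. Let the first three columns of $H_0$ satisfy $x_1+x_2-x_3=0$. For each pair $\pm a\ne0$, let them satisfy $x_1+x_2+x_3=1$ in one array and $x_1+x_2+x_3=-1$ in the other. The fourth column is always $x_1-x_2$. Delete the first three stacked columns and call the remaining array $D^*$.

**Theorem 4.2.** *Let $k\ge4$ and $f=3$. Every minimum contamination array has a complement with exactly one center run. With $\varepsilon=9/n$, it satisfies*
$$\frac{-11+18\varepsilon-3\varepsilon^2}{16}\ \le\ \lambda_3-\Lambda\ \le\ \frac{-11+26\varepsilon-11\varepsilon^2}{16}=\lambda_3(D^*)-\Lambda .$$
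*In particular, $\lambda_3(D^*)$ is within $9/(2n)$ of the optimal value.*

A three-column complement has between $1$ and $n/9$ center runs. Minimum β-aberration forces $n/9$ of them, and minimum contamination forces $1$.

The advantage of nonregular designs persists as more columns are deleted.

**Theorem 4.3.** *Let $k\ge4$.*

*(a) For $f\le\max(k,\sqrt n/10)$, some regular design has minimum contamination if and only if $f\le2$.*

*(b) For $3\le f\le\sqrt n/10$, the best regular design under the contamination criterion has $\lambda_3=\Lambda$, whereas a minimum contamination array has*
$$\Lambda-f^2\ \le\ \lambda_3\ \le\ \Lambda-\frac{f(f-2)}{144}.$$

The lower bound covers all competing arrays, including any that have no complement.

## 5. Concluding remarks

Near saturation, the two criteria share their optimal designs until three columns are missing, and then they move in opposite directions. From that point, throughout the range of Theorem 4.3, permuting the levels of a regular design cannot minimize contamination. The differences are small relative to $\Lambda$, which is of order $n^3$ and is common to all candidates. The results therefore concern which designs the criteria select, and do not imply a large reduction in bias.

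Several questions remain open. For $f=3$ we have located the optimal $\lambda_3$ only to within $9/(2n)$. We have not found the minimum contamination arrays for $f=4$, the minimum β-aberration arrays for $f=5$, or the best constants in Theorem 4.3. We also do not know whether Theorem 3.1 holds for $f=6$. The last step of its proof fails there, because the $6\times6$ binary matrix $J-I$ preserves weights modulo 4.

## Appendix A: Proofs

### A.1. Proof of Lemma 3.1

The hypothesis $20f\le n+19$ gives $9f\le m+10$ and $9n\le20m+29$. Since $n\ge81$, it follows that $m\ge35$ and $m\ge7f$. The condition $\lambda_2=0$ and strength two give $Ex_ix_jx_l=0$ for all $i,j,l$, distinct or not.

We compare leverages with ranks, as Cheng and Yu (2026) do for spherical designs. Let $u(x)=(u_1(x),\dots,u_m(x))^T$ and $p_x=|u(x)|^2/n$. By strength two,
$$\sum_xu(x)u(x)^T=nI,\qquad\sum_xp_x=m,\qquad\sum_x\Big(p_x-\frac mn\Big)^2=\frac m{2n}. \tag{A.1}$$
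The first identity shows that the $p_x$ sum to at most $d$ over any set of runs of real rank $d$. The sums of $u(x)u(x)^T$ over $x_j=1$ and over $x_j=-1$ are equal, so each is at most $nI/2$. Hence $p_x\le1/2$ for every run.

Call a nonempty set of noncenter runs *null* if every $x_ix_jx_l$ sums to zero over it. The noncenter runs split into minimal null sets. Let $U$ be one of them, with $N$ runs and rank $d$, and let $V\subset\mathbb R^N$ be its column space.

*(i) $N\ge3d-1$.* Let $V^2$ be the span of coordinatewise products of two vectors of $V$. Then $V^2\perp V$. Theorem 3.3 of Mirandola and Zémor (2015), valid over any field, gives
$$\dim V^2\ge2d-\dim\{w\in\mathbb R^N: wV^2\subset V^2\}.$$
The last space is a subalgebra of $\mathbb R^N$, so it is spanned by 0–1 vectors. For a nonzero such vector $w$ we have $wV^2\perp V$, so its support is null. Minimality forces $w=\mathbf 1$. Thus $N\ge d+(2d-1)$.

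*(ii) If $d\le2$, then $U$ is mirror-symmetric.* Project $U$ onto $d$ columns spanning $V$. Every odd function on $\{-1,0,1\}^2$ is a combination of $x_1^3,x_2^3,x_1^2x_2,x_1x_2^2$, so every odd function sums to zero over the projection. The projection is therefore symmetric, and the other columns are linear combinations of these.

*(iii) If $N$ is odd and $N<23$, then $d\le(N-7)/2$.* Let the columns of $W$ be a basis of the lattice $V\cap\mathbb Z^N$. Modulo 2, $W$ has rank $d$. It has no zero row modulo 2, because each run of $U$ has an entry $\pm1$. Adjoin a zero row, and let $S\subset\mathbb F_2^d$ be the set of rows of odd multiplicity. Then $0\in S$, $|S|\le22$, and every polynomial of degree at most 3 sums to zero over $S$.

It follows that $d\ge4$ and that $S$ supports a nonzero word of the Reed–Muller code $RM(d-4,d)$. The nonzero words of weight below 24 in this code are the indicators of four-dimensional flats (Kasami and Tokura, 1970). So the rows of $W$ modulo 2 are the 15 nonzero vectors of a four-dimensional subspace and $(N-15)/2$ pairs of equal rows. This proves (iii).

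Suppose the array has no center run. As $n$ is odd, some $U$ has odd size. We can then find 23 runs whose $p_x$ sum to at most 8. If $N<23$, use (iii) and add any $23-N$ runs to $U$. If $N\ge23$, then $d/N\le8/23$ by (i), and we take the 23 runs of $U$ with smallest $p_x$.

Now $9(23m-8n)\ge47m-232>0$. The Cauchy–Schwarz inequality for $p_x-m/n$ and the centered indicator of these 23 runs gives
$$2(23m-8n)^2\le23m(n-23).$$
With $9n\le20m+29$, this implies $278m^2-6770m+107648\le0$, which is false for $m\ge35$.

So there is a center run. If the array is not mirror-symmetric, some $U$ has $d\ge3$ by (ii). By (i), it contains eight runs whose $p_x$ sum to at most 3. Remove one center run. By (A.1), the other $2h$ values $p_x$ have mean $m/(2h)>3/8$ and sum of squared deviations $fm/(2hn)$. Therefore
$$8\Big(\frac m{2h}-\frac38\Big)^2\le\frac{fm}{2hn}.$$
This implies $(m-3f)^2\le2fm$, contradicting $m\ge7f$. ∎

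### A.2. Proof of Theorem 3.1

Assume $f\ge1$. Set aside one center run and divide the other runs into $h$ mirror pairs. One run from each pair gives an $h\times m$ matrix $G$. Let $Z=|G|$, taken entrywise. With $J$ an all-ones matrix, strength two is equivalent to
$$G^TG=\tfrac n3I,\qquad Z^TZ=\tfrac n9(I+2J). \tag{A.2}$$
In particular, $Z^T\mathbf 1=\frac n3\mathbf 1$.

*Step 1: rational completion.* Let $G_0,Z_0$ be the corresponding $h\times h$ matrices of the regular saturated array. They may be taken symmetric. By Witt's extension theorem, two families of vectors in $\mathbb Q^h$ with the same Gram matrix differ by a rational orthogonal map. One such map takes the first $m$ columns of $G_0$ to $G$. Another fixes $\mathbf 1$ and takes the first $m$ columns of $Z_0$ to $Z$. Let $\bar G,\bar Z$ be the images of the remaining columns. Then $(G,\bar G)$ and $(Z,\bar Z)$ satisfy (A.2), and
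$$GG^T+\bar G\bar G^T=\tfrac n3I,\qquad ZZ^T+\bar Z\bar Z^T=\tfrac n9(I+2J),\qquad Z\mathbf 1+\bar Z\mathbf 1=\tfrac n3\mathbf 1. \tag{A.3}$$

*Step 2: integral completion.* Let $\Gamma\subset\mathbb Q^f$ be a full-rank lattice with integral inner products, and let $\Gamma^*$ be its dual. The lattice $\Gamma'=\Gamma+(\Gamma^*\cap\mathbb Z^f)$ has dual $\Gamma^*\cap(\Gamma+\mathbb Z^f)=\Gamma'$. A positive definite self-dual lattice of rank at most 7 has an orthonormal basis (Conway and Sloane, 1999). Hence a rational orthogonal map takes $\Gamma$ into $\mathbb Z^f$.

By (A.3), this applies to the lattice generated by the rows of $\bar G$. It also applies to the lattice generated by the rows of $\bar Z$ together with $\mathbf 1_f$. After separate rotations, $\bar G$ and $\bar Z$ are integral, and $\mathbf 1_f$ becomes an integral vector $e\ge0$ with $|e|^2=f$. The first two identities of (A.3) and the orthogonality of $(G,\bar G)$ are unchanged, while
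$$\bar Z^T\mathbf 1=\tfrac n3e,\qquad\bar Z^T\bar Z=\tfrac n9(I+2ee^T),\qquad Z^T\bar Z=\tfrac{2n}9\mathbf 1e^T .$$

*Step 3: the zeros.* Each $e_j$ is at most 2. If $e_j=2$, then
$$\sum_i(\bar Z_{ij}-1)(\bar Z_{ij}-2)=n-2n+2h=-1,$$
which is impossible for integers. So $e=\mathbf 1_f$. Then $\sum_i\bar Z_{ij}(\bar Z_{ij}-1)=0$, and $\bar Z$ is a 0–1 matrix.

*Step 4: matching signs to zeros.* Modulo 2 we have
$$\bar G\bar G^T=\bar Z\bar Z^T,\qquad \bar G^T\bar G=\bar Z^T\bar Z=I.$$
Thus the binary matrix $O=\bar Z^T\bar G$ satisfies $\bar ZO=\bar G$ and $O^TO=I$.

Let $g$ and $z$ be corresponding rows of $\bar G$ and $\bar Z$. The diagonals of (A.3) give $|g|^2=\operatorname{wt}(z)$, where wt is Hamming weight. Hence $\operatorname{wt}(zO)\equiv\operatorname{wt}(z)\pmod4$. The rows $z$ span $\mathbb F_2^f$, the matrix $O$ preserves dot products, and
$$\operatorname{wt}(a+b)\equiv\operatorname{wt}(a)+\operatorname{wt}(b)-2\,a\cdot b\pmod4 .$$
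So $O$ preserves all weights modulo 4, and its rows have weight 1 or 5. Since $f\le5$, a row of weight 5 would be all ones, and could not be orthogonal to another row of odd weight. Thus $O$ is a permutation matrix.

Reorder the columns of $\bar G$ so that $\bar G\equiv\bar Z\pmod 2$. Then $|g|^2=\operatorname{wt}(z)$ forces $|\bar G|=\bar Z$. The rows of $\pm(G,\bar G)$ and a center run now form the required array, by (A.2). ∎

### A.3. Proof of Proposition 3.1

For runs $x,y$ of an array, put
$$L(x,y)=\sum_ju_j(x)u_j(y),\qquad Q(x,y)=\sum_jv_j(x)v_j(y),\qquad R(x)=L(x,x).$$
For functions of two runs, $E$ averages over all ordered pairs. We have $ER=m$ and $E(R-m)^2=m/2$. Expanding and using strength two gives
$$\begin{aligned}EL^2Q&=2\beta_{2,1}+m/2,\\ EL^4&=24\beta_{4,0}+6\beta_{2,1}+3m^2-3m/4,\\ E(R-m)^3&=-6\tau-m/4,\end{aligned}\tag{A.4}$$
where $\tau=-2^{-3/2}\sum_{i<j<l}Ev_iv_jv_l$.

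For use in Section A.7, let $D$ be any mirror-symmetric array, with or without a complement. Choose a pairing $x\mapsto-x$ of its runs that fixes exactly one center run $o$. Define $\bar L,\bar Q$ by
$$L+\bar L=\tfrac n2(\delta_{x,y}-\delta_{x,-y}),\qquad 1+Q+\bar Q=\tfrac n2(\delta_{x,y}+\delta_{x,-y}). \tag{A.5}$$
The right sides are $n$ times the projections onto odd and even functions. So $\bar L/n$ and $\bar Q/n$ are orthogonal projections of rank $f$, and
$$E\bar L^2=E\bar Q^2=f,\qquad E\bar Q=0. \tag{A.6}$$
Put $\bar R(x)=\bar L(x,x)$. Then $\bar R(o)=0$, and $\bar R=n/2-R$ at the other runs. Adding the two identities (A.5) on the diagonal gives $\bar Q(x,x)=2f-\bar R(x)$. Together with the moments of $R$, these facts give
$$0\le\bar R\le2f,\qquad E\bar R=f,\qquad E(\bar R-f)^2=f/2. \tag{A.7}$$

We have $L^4=\bar L^4$ and $L^2(1+Q)=-\bar L^2\bar Q$, except at the $2(n-1)$ pairs with $y=\pm x$ and $x\ne o$. At those pairs,
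$$|L|=n/2-\bar R,\qquad|\bar L|=\bar R,\qquad1+Q=n/2-\bar Q,\qquad\bar Q=2f-\bar R.$$
Summing and using (A.7), we obtain
$$\begin{aligned}EL^4&=E\bar L^4+\tfrac18n^2(n-1)-n^2f+3n(f^2+f/2)-4E\bar R^3,\\ EL^2(1+Q)&=-E\bar L^2\bar Q+\tfrac14n(n-1)-\tfrac12(3n-1)f+3f^2 .\end{aligned}$$
Define $\bar\beta_{2,1},\bar\beta_{4,0},\bar\tau$ by (A.4), with $\bar L,\bar Q,\bar R,f$ in place of $L,Q,R,m$. Since $EL^2=m$, the last display becomes
$$\beta_{2,1}=c_1-\bar\beta_{2,1},\qquad\beta_{4,0}=c_2+\bar\beta_{4,0}+\tfrac12\bar\beta_{2,1}+\bar\tau .$$
By (2.1),
$$\beta_4=B+\bar\beta_{4,0}-\tfrac12\bar\beta_{2,1}+\bar\tau,\qquad\lambda_3=\Lambda+4\bar\beta_{4,0}-\tfrac12\bar\beta_{2,1}+4\bar\tau. \tag{A.8}$$

Suppose now that $D$ has a complement $\bar D$. The contrasts of $(D,\bar D)$, with the constant, form orthonormal bases of the odd and the even functions. So the barred quantities are those of $\bar D$. Since $v_l=(1-3\cdot\mathbf 1\{x_l=0\})/\sqrt2$, we have
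$$Eu_iu_jv_l=-\rho_l/\sqrt2,\qquad Ev_iv_jv_l=2^{-3/2}(1-3\zeta_T).$$
Hence $\bar\beta_{2,1}=\frac12\sum_T|\rho_T|^2$ and $\bar\tau=\frac18\sum_T(3\zeta_T-1)$. This proves (3.1) and (3.2).

Finally, $\beta_i$ and $\lambda_i$ are the coefficients of $t^i$ in $EK$ and $ELK$, where
$$K=\prod_j\big(1+t\,u_j(x)u_j(y)+t^2v_j(x)v_j(y)\big).$$
This product depends only on how many pairs $(x_j,y_j)$ have two zeros, one zero, equal nonzero entries and opposite nonzero entries. These four kinds of column contribute
$$(1,0,2,0),\qquad(1,0,-1,\tfrac32),\qquad(1,\tfrac32,\tfrac12,3),\qquad(1,-\tfrac32,\tfrac12,3)$$
to $(m,L,Q,R(x)+R(y))$. The four vectors are independent. By (A.5), the four counts are therefore determined by $\bar L$, $\bar Q$ and the pairing. The pairing of $\bar D$ is unique up to permuting identical runs, which proves the last assertion. ∎

### A.4. Proof of Lemma 3.2

The number of columns is $3^{k-r}(3^r-1)/2+(3^{k-r}-1)/2=h$. Given $a$, each column $x_j+\ell(a)$ is uniform, and two with different $j$ are independent. Two with the same $j$ differ by a nonzero linear form in $a$, which is uniform and independent of either. The columns $\ell(a)$ are pairwise independent, and each is independent of every $x_j+\ell'(a)$. The map $(a,x)\mapsto(-a,-x)$ negates all columns. ∎

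### A.5. Proof of Theorem 4.1

By Lemma 3.1 and Theorem 3.1, every array with $\lambda_2=0$ has a complement. For $f\le2$ it is a replicated full factorial, so (a) follows from the last assertion of Proposition 3.1.

Let $f=3$ or $4$. By (3.1) and (3.3), $\beta_4\ge B-\frac12\binom f3$. Equality holds exactly when $\beta_{4,0}(\bar D)=0$ and every triple has $\zeta_T=1$ and $|\rho_T|^2=3$. The complement $N_f$ meets these conditions. In particular, $\beta_{4,0}(N_4)=0$ because every run of $N_4$ contains a zero.

Conversely, let $P$ be the distribution of a triple with $\zeta_T=1$ and $|\rho_T|^2=3$. Parseval's identity gives
$$27\sum_xP(x)^2\ge1+\tfrac12|\rho_T|^2+\tfrac18(1-3\zeta_T)^2=3 .$$
As $P(x)\le1/9$, the distribution is uniform on the nine points of a Latin square. Every Latin square of order three is affine, and this one contains the center. So every column of $\bar D$ is a linear form in the first two, and $\bar D$ is $N_f$ up to the order and signs of columns.

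All arrays with this complement have the same full pattern, so they are exactly the minimum β-aberration arrays. Their $\lambda_3$ follows from (3.2). Deleting $f$ independent columns from the regular saturated array gives $\lambda_2=0$ and the smaller value $\lambda_3=\Lambda$. ∎

### A.6. Proof of Theorem 4.2

In Example 4.1, the triple in $H_0$ has one center run and correlations $(1,1,-1)$. In every other $H_a$ it has no center run and correlations $(\frac12,\frac12,\frac12)$. The stacked triple therefore has $\zeta=\varepsilon$ and
$$\rho=\tfrac12(1+\varepsilon,\ 1+\varepsilon,\ 1-3\varepsilon).$$
Formula (3.2) gives the stated value of $\lambda_3(D^*)$.

An optimal array has a complement, whose number $z$ of center runs is odd by mirror symmetry. If $z\ge3$, then (3.3) gives
$$\lambda_3-\Lambda\ge\frac{-11+54\varepsilon-27\varepsilon^2}{16}>\lambda_3(D^*)-\Lambda .$$
So $z=1$, and (3.3) gives the lower bound. The two bounds in the theorem differ by $\varepsilon(1-\varepsilon)/2<9/(2n)$. ∎

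### A.7. Proof of Theorem 4.3

Lemma 3.1 applies throughout the stated range. The case $f\le2$ is Theorem 4.1(a), so let $f\ge3$.

*Part 1: regular designs.* A regular array with $\lambda_2=0$ is mirror-symmetric and so contains the center run. After translating $y$, its columns are linear forms, and the remaining $f$ forms (up to sign) give a complement. In (3.2), an independent triple contributes $0$ and a dependent triple contributes $1/4$. Thus $\lambda_3\ge\Lambda$.

Equality holds if every set of at most four deleted forms is independent. For $f\le\sqrt n/10$, such forms are supplied by the familiar BCH vectors $(1,\alpha,\alpha^2)$, with $\alpha$ in the field of order $3^{\lfloor(k-1)/2\rfloor}\ge\sqrt n/3$.

*Part 2: an improvement for $f\le k$.* Use the three nine-run arrays of Example 4.1, but let $H_a$ depend only on the first coordinate $a_1$. Delete the first three stacked columns and the columns $a_2,\dots,a_{f-2}$. The latter are mutually independent and independent of the triple, so only that triple contributes to (3.2). The calculation in Section A.6, with $1/3$ in place of $\varepsilon$, gives $\lambda_3=\Lambda-2/9$.

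*Part 3: the upper bound in (b).* Let $r$ be least such that $g=(3^r-1)/2\ge f$. Then $4\le g\le3f-2$ and $3^r<6f$, so $M=3^{k-r}>16f$.

Choose $H_a$ independently for $a=0$ and for one member of each pair $\pm a\ne0$, and put $H_{-a}=-H_a$. The columns of $H_a$ are $\ell_j+s_j$. Here $\ell_1,\dots,\ell_g$ represent the pairs of nonzero linear forms on $\mathbb F_3^r$, with uniformly random order and signs. The $s_j$ are zero if $a=0$, and are independent and uniform on $\{-1,1\}$ otherwise. Let $\bar D$ be the first $f$ stacked columns in Lemma 3.2, and write $\mathbb E$ for expectation over these choices.

Within one $H_a$, three given forms are dependent with probability $2/(g-2)$. If they are independent, then $3\zeta-1=0$. If they are dependent, then $3\zeta-1$ is $2$ when the shifts satisfy the same relation, and is $-1$ otherwise. The shifts do so always for $a=0$, and with probability $1/4$ for $a\ne0$. Averaging over the $M$ arrays gives
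$$\mathbb E\bar\tau=\frac18\binom f3\frac2{g-2}\cdot\frac{2-(M-1)/4}M=-\binom f3\frac{M-9}{16M(g-2)} .$$

Next consider four columns of one $H_a$. With $\omega=e^{2\pi\mathrm i/3}$,
$$u_1u_2u_3u_4=\tfrac14\sum_{\sigma\in\{\pm1\}^4}\sigma_1\sigma_2\sigma_3\sigma_4\,\omega^{\sigma\cdot x}.$$
A term has nonzero average only if $\sum_j\sigma_j\ell_j=0$. At most one pair $\pm\sigma$ satisfies this, since two pairs would give a relation involving at most two forms. Such a pair exists with probability
$$\frac{g-4}{g-2}\cdot\frac4{g-3}\le\frac4{g-2}.$$
So the average of $u_1u_2u_3u_4$ over $H_a$ has absolute value at most $1/2$ and second moment at most $1/(g-2)$. Its mean is zero, because negating one column preserves the law of $H_a$. The averages for $a$ and $-a$ are equal, and those from different pairs are independent. Hence
$$\mathbb E\bar\beta_{4,0}\le\binom f4\frac{2M-1}{M^2(g-2)}\le\binom f3\frac{f-3}{2M(g-2)} .$$
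Since $M>16f$ and $g-2<3(f-1)$,
$$\mathbb E(\bar\beta_{4,0}+\bar\tau)\le-\binom f3\frac{M-8f+15}{16M(g-2)}\le-\frac{f(f-2)}{576}.$$
As $\bar\beta_{2,1}\ge0$ for the array $\bar D$, formula (A.8) shows that some choice has $\lambda_3\le\Lambda-f(f-2)/144$. Together with Parts 1 and 2, this also proves (a).

*Part 4: the lower bound in (b).* A minimum contamination array is mirror-symmetric, so (A.6)–(A.8) apply to it. The definitions of the barred quantities give
$$24\bar\beta_{4,0}-3\bar\beta_{2,1}=E\big(\bar L^2-\tfrac94\bar Q\big)^2-3f^2-\tfrac{33}{16}f\ \ge\ -2f^2-\tfrac{33}{16}f,$$
because $\bar L^2-\frac94\bar Q$ has mean $f$. By (A.7), $E(\bar R-f)^3\le f^2/2$, so $24\bar\tau\ge-2f^2-f$. Therefore
$$6(\lambda_3-\Lambda)\ge-4f^2-\tfrac{49}{16}f\ge-6f^2 .\qquad∎$$
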